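# The Limits of Distributed Learning with Pairwise Independent Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sun and Lin showed that distributed kernel ridge regression (DKRR) on $N$ strong mixing samples nearly attains the rate $N^{-r/(2r+s)}$ if $2r+s\ge2$ and at most $N^{(2r+s-2)/(4r+2s)}$ machines are used. Their argument involves only the joint laws of pairs of samples. This paper determines how far such a result can be improved. For pairwise independent samples on machines of size $n$, the minimax error of averaging *arbitrary* local estimators is of order $N^{-r/(2r+s)}+n^{-2r/(2r+2s+1)}$. The sharp number of machines is therefore $N^{(2r-1)/(4r+2s)}$, which for $s=1$ is the bound of Sun and Lin. We also find the exact exponent for DKRR itself. It changes form at $s=1/2$, and shows that even undistributed kernel ridge regression can miss the optimal rate by a power of $N$, precisely when $r<\frac12+\frac{s(1-2s)}{2+2s}$.

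**Index Terms.** Distributed learning, pairwise independence, kernel ridge regression, lower bounds.

## I. Introduction

DKRR splits $N$ samples among $m$ machines, runs kernel ridge regression (KRR) on each, and averages the outputs [2], [3]. Let $r\in[1/2,1]$ measure the regularity of the target and $s\in(0,1]$ the capacity of the kernel. For i.i.d. data the optimal learning rate is $N^{-r/(2r+s)}$ [5], and DKRR keeps it with nearly $N^{(2r+s-1)/(2r+s)}$ machines [4].

Sun and Lin [1] extended this theory to strong mixing sequences, under two new restrictions. Their work raises three questions.

- *Regularity:* They require $2r+s\ge2$ even for $m=1$, and expect this condition to be removable. How much of it is needed?
- *Number of machines:* They require $m\le N^{(2r+s-2)/(4r+2s)}$. Is such a large loss real?
- *Local algorithm:* If it is, can a better local estimator avoid it?

Dependence enters [1] only through a covariance inequality [6], applied to two samples at a time. The theorems there consequently hold for *pairwise* mixing sequences, and so would any refinement that uses dependence in the same way. We answer the three questions for this class.

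### A. Challenges for analysis

Pairwise information controls second moments and gives no exponential concentration. The events on which the empirical covariance operator degenerates therefore cannot be discarded. For $s<1/2$ they can determine the rate.

For lower bounds, a testing argument is not enough, because the pooled data still permit the i.i.d. rate. We need distortions that no pair of samples reveals, but whose nonlinear effects point in the same direction on all machines.

### B. Related Work

Limits on the number of machines for i.i.d. samples are studied in [7]. Nearly optimal rates on one machine are known for strong mixing data [8] and $\tau$-mixing data [9], [10]. Pairwise mixing, also called 2-mixing, is an established hypothesis for kernel smoothers [11], [12], and it is classical that pairwise independence does not imply the central limit theorem [13]. We know of no earlier lower bound that separates pairwise independent from i.i.d. samples for KRR or for averaging.

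Several ideas below are borrowed. The linearization in Section IV-B is that of [1]. The partition in the Appendix adapts the outlier removal of Dunagan and Vempala [14]. Repairing low-order marginals by a mixture follows Alon, Goldreich and Mansour [15]. Hiding a direction among many nearly uncorrelated ones is familiar from statistical query lower bounds [16].

### C. Contributions

- *Lower bounds:* We prove a sharp limit for every averaging scheme (Theorem 3). We also construct pairwise independent samples on which KRR is suboptimal for every regularization parameter (Theorem 2).
- *Upper bounds:* We match both results under pairwise mixing (Theorem 1). For $s<1$ this also relaxes both restrictions of [1] under the assumptions made there.

The table lists the resulting exponents of $N$ in the admissible number of machines.

| Samples | Method | Exponent | Status |
|---|---|---|---|
| i.i.d. | DKRR | below $\frac{2r+s-1}{2r+s}$ | sufficient [4] |
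| pairwise independent | DKRR | $\frac{2r+s-2}{4r+2s}$ | sufficient [1] |
| pairwise independent | DKRR | $\frac{2r-1-s(1-2s)_+/(1+s)}{4r+2s}$ | sharp (Corollary 1) |
| pairwise independent | best averaging scheme | $\frac{2r-1}{4r+2s}$ | sharp (Corollary 2) |

Section II introduces the samples and algorithms, and Section III states the results. Section IV develops the tools, and Section V contains the proofs.

## II. DKRR for Pairwise Mixing Sequences

### A. Pairwise mixing sequences

For $\sigma$-fields $\mathcal J,\mathcal K$, let $\alpha(\mathcal J,\mathcal K)=\sup_{A\in\mathcal J,B\in\mathcal K}|P(A\cap B)-P(A)P(B)|$.

**Definition 1.** The pairwise mixing coefficients of $D=(z_1,\dots,z_N)$ are $\bar\alpha_j=\max_i\alpha(\sigma(z_i),\sigma(z_{i+j}))$, for $1\le j<N$.

The strong mixing coefficient $\alpha_j$ compares $(z_1,\dots,z_i)$ with $(z_{i+j},\dots,z_N)$, so $\bar\alpha_j\le\alpha_j$. Pairwise independence means that every $\bar\alpha_j$ vanishes.

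### B. DKRR and averaging schemes

Let $K$ be a Mercer kernel on a compact metric space $\mathcal X$, with reproducing kernel Hilbert space $\mathcal H_K$, and write $K_x=K(x,\cdot)$. A fixed partition of the indices splits the samples $z_i=(x_i,y_i)$ into $D_1,\dots,D_m$, each of size $n=N/m$. DKRR is
$$
\bar f_\lambda=\frac1m\sum_{j=1}^m f_{D_j,\lambda},\qquad
f_{D_j,\lambda}=\arg\min_{f\in\mathcal H_K}\frac1n\sum_{(x,y)\in D_j}(f(x)-y)^2+\lambda\|f\|_K^2 .
$$
*Constrained DKRR*, written $\bar f^{\,c}_\lambda$, minimizes over $\|f\|_K\le2$ instead.

An *averaging scheme* is any estimator $\sum_jF_j(D_j)$, where the $F_j$ are arbitrary measurable maps from samples to functions. They may depend on $K,n,m,r,s$. Distributed gradient descent, spectral algorithms and locally debiased estimators are all of this form.

## III. Main Results

### A. Setup and assumptions

We use normalized forms of the assumptions in [1]. Write $f_\rho(x)=E[y|x]$, let $\|\cdot\|_\rho$ be the norm of $L^2_{\rho_X}$, and let $Lf=\int f(x)K_x\,d\rho_X$.

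*Assumption 1:* All samples have the same law $\rho$, with $|y|\le1$ and $K(x,x)\le1$.

*Assumption 2:* $\mathcal N(\nu):=\mathrm{Tr}((L+\nu)^{-1}L)\le C_0\nu^{-s}$ for all $\nu>0$, where $0<s\le1$ and $C_0\ge1$.

*Assumption 3:* $f_\rho=L^rh_\rho$ with $\|h_\rho\|_\rho\le1$ and $1/2\le r\le1$.

Constants in $\lesssim$, $\asymp$ and $O(\cdot)$, and the threshold $n_0$, depend only on $r,s,C_0$ and on any stated mixing parameters. Let $\mathcal M_K$ be the set of pairwise independent laws of $D$ satisfying Assumptions 1–3. Put
$$
\theta=\max\Big\{s+\frac12,\ \frac{1+4s}{2+2s}\Big\}.
$$
The second entry is the larger exactly when $s<1/2$. Let $\mathcal L_\lambda=1$ for $s>1/2$, and $\mathcal L_\lambda=\log(e/\lambda)$ otherwise.

### B. Sharp learning rates for KRR and DKRR

**Theorem 1.** *Under Assumptions 1–3, let $0<\lambda\le1$ and $A_\lambda=1+30\sum_j\min\{1,\bar\alpha_j\lambda^{s-1}\}$. Then*
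$$
E\|\bar f_\lambda-f_\rho\|_\rho\lesssim\lambda^r+\sqrt{\frac{A_\lambda}{N\lambda^{s}}}+\frac{A_\lambda\mathcal L_\lambda}{n\lambda^{\theta}},\tag{1}
$$
$$
E\|\bar f^{\,c}_\lambda-f_\rho\|_\rho\lesssim\lambda^r+\sqrt{\frac{A_\lambda}{N\lambda^{s}}}+\frac{A_\lambda}{n\lambda^{s+1/2}}.\tag{2}
$$

Pairwise independence gives $A_\lambda=1$. If $\bar\alpha_j\lesssim j^{-\gamma}$ with $\gamma>1$, then $A_\lambda\lesssim\lambda^{-(1-s)/\gamma}$. The bound in [1] has $1+s/2$ in place of $\theta$, which is strictly larger unless $s=1$. The next theorem shows that the unusual value of $\theta$ for small $s$ is correct.

**Theorem 2.** *Let $s<1/2$, $n\ge n_0$ and $m\ge1$. There are a kernel $K$ on a finite set and a law in $\mathcal M_K$ such that*
$$
\inf_{\lambda>0}E\|\bar f_\lambda-f_\rho\|_\rho\gtrsim n^{-r/(r+\theta)}.
$$

**Corollary 1.** *For all $s\in(0,1]$, $n\ge n_0$ and $m\ge1$,*
$$
N^{-\frac r{2r+s}}+n^{-\frac r{r+\theta}}\ \lesssim\ \sup_K\inf_{\lambda>0}\sup_{\mathcal M_K}E\|\bar f_\lambda-f_\rho\|_\rho\ \lesssim\ N^{-\frac r{2r+s}}+n^{-\frac r{r+\theta}}\mathcal L_{1/n}.
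$$

For $m=1$, KRR thus has the optimal exponent on $\mathcal M_K$ for every $K$ if and only if
$$
r\ge\frac12+\frac{s(1-2s)}{2+2s}.\tag{3}
$$
For example, $r=1/2$ and $s=1/4$ give $N^{-5/13}$ instead of $N^{-2/5}$. A pairwise argument can therefore weaken $2r+s\ge2$ to (3), and no further.

This failure concerns the expected error, which is the criterion of [1]; for $m=1$ it comes from a rare event. Our examples also obey no uniform bound on the full coefficients $\alpha_j$, so they do not limit arguments that use mixing between whole blocks. The following simple bound, in the spirit of [8], shows that the two hypotheses really differ.

**Proposition 1.** *Under Assumptions 1–3, let $m=1$, $N\ge3$ and $\alpha_j\lesssim j^{-\gamma}$ with $\gamma\ge2$. If $\lambda=N^{-1/(2r+s+(1-s)/\gamma)}$, then $E\|f_{D,\lambda}-f_\rho\|_\rho\lesssim\lambda^r$.*

### C. Optimal learning rates for averaging

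**Theorem 3.** *Let $n\ge n_0$ and $m\ge1$. There is a kernel $K$ on a finite set such that every averaging scheme satisfies*
$$
\sup_{\mathcal M_K}E\Big\|\sum_jF_j(D_j)-f_\rho\Big\|_\rho\gtrsim n^{-\frac{2r}{2r+2s+1}}.
$$

**Corollary 2.** *For $n\ge n_0$ and $m\ge1$,*
$$
\sup_K\inf_{F_1,\dots,F_m}\sup_{\mathcal M_K}E\Big\|\sum_jF_j(D_j)-f_\rho\Big\|_\rho\asymp N^{-\frac r{2r+s}}+n^{-\frac{2r}{2r+2s+1}},
$$
*and constrained DKRR attains this order. Averaging can keep the rate $N^{-r/(2r+s)}$ if and only if $m\lesssim N^{(2r-1)/(4r+2s)}$.*

For $s=1$ this is exactly the restriction in [1], which no choice of local algorithm can relax on $\mathcal M_K$. For $r=1/2$ the number of machines must stay bounded, although i.i.d. samples allow nearly $N^{s/(1+s)}$. The kernels in our lower bounds depend on $n$. The upper bounds, like those of [1], are uniform over kernels.

## IV. Step-stones for Analysis

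### A. Integral operator approach for pairwise mixing sequences

For bounded random elements of a separable Hilbert space, [6, Lemma 2.2] gives
$$
|E\langle\xi,\eta\rangle-\langle E\xi,E\eta\rangle|\le15\,\alpha(\sigma(\xi),\sigma(\eta))\|\xi\|_\infty\|\eta\|_\infty .
$$

**Lemma 1.** *For a bounded Hilbert-valued function $\eta$ and a subsample $D'$ with fixed indices,*
$$
E\Big\|\frac1{|D'|}\sum_{z\in D'}\eta(z)-E\eta\Big\|^2\le\frac{A_\lambda}{|D'|}V,\qquad V=\max\{E\|\eta\|^2,\lambda^{1-s}\|\eta\|_\infty^2\}.
$$

**Proof.** A covariance at lag $j$ is at most $\min\{E\|\eta\|^2,15\bar\alpha_j\|\eta\|_\infty^2\}\le15V\min\{1,\bar\alpha_j\lambda^{s-1}\}$. Each index has at most two partners at each lag. ∎

Fix one machine and put $a=A_\lambda/n$. Let $f_\lambda=(L+\lambda)^{-1}Lf_\rho$. Assumption 3 gives $\|f_\lambda\|_K\le\|f_\rho\|_K\le1$ and $\|f_\lambda-f_\rho\|_\rho\le\lambda^r$. With sums over the local data, define
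$$
\hat L=\frac1n\sum K_x\otimes K_x,\quad
\zeta=\frac1n\sum(y-f_\lambda(x))K_x-\lambda f_\lambda,\quad
\zeta'=\frac1n\sum(y-f_\rho(x))K_x .
$$
Both $\zeta$ and $\zeta'$ are centered. For $\nu\ge\lambda$, set $|f|_\nu=\|(L+\nu)^{1/2}f\|_K\ge\|f\|_\rho$ and
$$
\mathcal W_\nu=\|(L+\nu)^{-1/2}(L-\hat L)(L+\nu)^{-1/2}\|,\qquad\xi_\nu=\|(L+\nu)^{-1/2}\zeta\|_K .
$$
Define $\xi'_\nu$ from $\zeta'$ in the same way. The squared norm of $(L+\nu)^{-1/2}K_x$ is at most $1/\nu$ and has mean $\mathcal N(\nu)$. Lemma 1, used with the Hilbert–Schmidt norm for $\mathcal W_\nu$, therefore yields
$$
E\mathcal W_\nu^2\lesssim a\nu^{-1-s},\qquad E\xi_\nu^2+E(\xi'_\nu)^2\lesssim a\nu^{-s}.\tag{4}
$$

Let $\hat\nu$ be the least $\nu\in\{\lambda,2\lambda,4\lambda,\dots\}$ with $\mathcal W_\nu\le1/2$ and $\xi_\nu\le\sqrt\nu/2$. Chebyshev's inequality at the scale $\nu/2$ gives
$$
P(\hat\nu\ge\nu)\lesssim a\nu^{-1-s}\qquad(\nu=2\lambda,4\lambda,\dots).\tag{5}
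$$
Moreover, $\mathcal W_\nu\le1/2$ implies
$$
L+\nu\preceq2(\hat L+\nu)\preceq(2\nu/\lambda)(\hat L+\lambda).\tag{6}
$$

For large $\hat\nu$ we need a self-normalized bound, proved in the Appendix.

**Lemma 2.** *The quantity $U=\|(\hat L+\lambda)^{-1/2}\zeta'\|_K$ satisfies $EU^2\lesssim a\lambda^{-2s/(1+s)}\log^2(e/\lambda)$.*

### B. Error decomposition for DKRR

For a local estimator $\hat f$, define the remainder $\mathcal R=\hat f-f_\lambda-(L+\lambda)^{-1}\zeta$.

**Proposition 2.** *We have $E\|\mathcal R\|_\rho\lesssim a\lambda^{-s-1/2}$ for constrained KRR, and $E\|\mathcal R\|_\rho\lesssim a\lambda^{-\theta}\mathcal L_\lambda$ for KRR.*

**Proof.** Write $e=\hat f-f_\lambda$. For KRR, $e=(\hat L+\lambda)^{-1}\zeta$. On $\{\hat\nu=\lambda\}$, (6) gives $|e|_\lambda\le2\xi_\lambda\le\sqrt\lambda$. Hence $\|e\|_K\le1$ and the two estimators coincide. On this event $\mathcal R=(L+\lambda)^{-1}(L-\hat L)e$, so $\|\mathcal R\|_\rho\le2\mathcal W_\lambda\xi_\lambda$. Elsewhere $\|\mathcal R\|_\rho\le\|e\|_\rho+\xi_\lambda$. By (4), (5) and Cauchy–Schwarz,
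$$
E\|\mathcal R\|_\rho\lesssim a\lambda^{-s-1/2}+\sum_{\nu>\lambda}E[\|e\|_\rho;\hat\nu=\nu],
$$
where $\nu$ runs over the dyadic scales. Also, by (5),
$$
\sum_{\nu>\lambda}\sqrt\nu\,P(\hat\nu=\nu)\lesssim a\lambda^{-s-1/2}.\tag{7}
$$

*Constrained KRR.* Since $f_\lambda$ is feasible, first-order optimality gives $\langle(\hat L+\lambda)e,e\rangle_K\le\langle\zeta,e\rangle_K$. As $\|e\|_K\le3$, on $\{\hat\nu=\nu\}$ we obtain
$$
\tfrac12|e|_\nu^2\le\langle(\hat L+\nu)e,e\rangle_K\le\tfrac12\sqrt\nu\,|e|_\nu+9\nu .
$$
Thus $|e|_\nu\le5\sqrt\nu$, and (7) finishes this case.

*KRR.* Here $\hat f-f_\rho=(\hat L+\lambda)^{-1}(\zeta'-\lambda f_\rho)$. On $\{\hat\nu=\nu\}$, (6) yields
$$
\|e\|_\rho\le3\sqrt\nu+\sqrt{2\nu/\lambda}\,U,\qquad U\le\sqrt{2\nu/\lambda}\,\xi'_\nu .
$$
The term $3\sqrt\nu$ is covered by (7). For the other term, combine Cauchy–Schwarz and (5) with either (4) or Lemma 2:
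$$
E[\sqrt{\nu/\lambda}\,U;\hat\nu=\nu]\lesssim a\min\Big\{\nu^{\frac12-s}\lambda^{-1},\ \nu^{-\frac s2}\lambda^{-\frac12-\frac s{1+s}}\log\frac e\lambda\Big\}.
$$
If $s>1/2$, the first entry sums to $O(\lambda^{-s-1/2})$. If $s\le1/2$, use the first entry for $\nu\le\lambda^{1/(1+s)}$ and the second beyond. Both sums are $O(\lambda^{-\theta}\log(e/\lambda))$. ∎

### C. Constructing pairwise independent samples

**Lemma 3.** *(i) Let $Q$ be the law of a tuple with marginals $\rho$. Suppose every pair has density $1-\sum_g\beta_g\,g(z)g(z')$ with respect to $\rho\otimes\rho$, where the sum is finite, $\beta_g\ge0$, $|g|\le1$ and $\int g\,d\rho=0$. Put $\beta=\sum_g\beta_g$. Then there is a law $Q'$ with marginals $\rho$ such that $(Q+\beta Q')/(1+\beta)$ is pairwise independent.*

*(ii) Suppose each $D_j$ is pairwise independent. If, given some variable $\Theta$, the $D_j$ are independent and every sample has law $\rho$, then $D$ is pairwise independent.*

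**Proof.** For (i), choose $g$ with probability $\beta_g/\beta$, choose a fair sign, and draw the tuple i.i.d. from $(1\pm g)\rho$. This law $Q'$ has pair density $1+\beta^{-1}\sum_g\beta_g\,g(z)g(z')$. For (ii), two samples on different machines have conditional law $\rho\otimes\rho$. ∎

## V. Proofs

**Proof of Theorem 1.** The error of the average is the sum of $f_\lambda-f_\rho$, the average of the terms $(L+\lambda)^{-1}\zeta$, and the average of the remainders. The average of the local vectors $\zeta$ is the same vector formed from all $N$ samples. Apply (4) to it, with $N$ in place of $n$, and apply Proposition 2 to the remainders. ∎

**Proof of Theorem 2.** We let a machine occasionally receive data from a hidden thin slab, on which the labels are fitted by a function that is large elsewhere.

*Step 1: the kernel and $\rho$.* By Bertrand's postulate, choose a prime $k$ between $n^\kappa/2$ and $n^\kappa$, where $\kappa=s/(2(1+s)(r+\theta))$. Set
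$$
\mu=(8k^2)^{-1/s},\qquad p=4k^2\mu,\qquad\lambda_*=\mu/k^2,\qquad\delta=2\pi/k .
$$
Then $\lambda_*\asymp n^{-1/(r+\theta)}$. Since $1/\kappa\ge5+2/s$, we also have $np\gtrsim k^7$.

Let $\mathcal X=(\mathbb F_k^3\times\mathbb F_k^3)\cup\{*,o\}$ and $W=\{1\}\times\mathbb F_k^2$. On the main part of $\mathcal X$, define
$$
K((u,u'),(v,v'))=\frac1{2k^2}\sum_{w\in W}\big[\cos(\delta\,w\cdot(u-v))+\cos(\delta\,w\cdot(u'-v'))\big].
$$
Put $K(*,*)=1$, and let all other entries vanish. Write $\|f\|_2$ for the root mean square of $f$ on the main part. There, $\mathcal H_K$ is spanned by $4k^2$ orthogonal sines and cosines, and $\|f\|_K^2=4k^2\|f\|_2^2$.

Let $\Gamma=\mathbb F_k^3\times\mathbb F_k^3\times\{\pm1\}$ be the group of labelled points $(u,u',y)$. The law $\rho$ spreads mass $p$ uniformly on $\Gamma$, puts mass $\lambda_*$ at $(*,\lambda_*^{r-1/2})$, and puts the rest at $(o,0)$. The nonzero eigenvalues of $L$ are $\lambda_*$ and $4k^2$ copies of $\mu$. Thus $\mathcal N(\nu)\le(4k^2\mu^s+\lambda_*^s)\nu^{-s}\le\nu^{-s}$. Also $f_\rho=\lambda_*^{r-1/2}\mathbf 1_{\{*\}}$, so $\|h_\rho\|_\rho=1$.

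*Step 2: the slab.* Let $\chi(b)=\operatorname{sgn}\cos(\delta b)$. For $w,w'\in W$, define
$$
S_{w,w'}=\{(u,u',y):\ \tau:=w\cdot u-w'\cdot u'\in\{\pm1\},\ \ y=\tau\chi(w'\cdot u')\}.
$$
This set has $|\Gamma|/k$ points. Let $S$ be a uniformly random translate of $S_{w,w'}$, with $w,w'$ independent and uniform. For a character $\psi$ of $\Gamma$, let $\hat S(\psi)$ be its mean over $S$. We claim that
$$
E|\hat S(\psi)|^2\le16k^{-4}\qquad(\psi\ne1).\tag{8}
$$

Translation does not change the modulus, so ignore it. Write $\psi=e^{i\delta(v\cdot u+v'\cdot u')}y^\iota$ with $\iota\in\{0,1\}$. The mean vanishes unless $v\in\mathbb F_kw$ and $v'\in\mathbb F_kw'$. There are three cases.

- If $v,v'\neq0$, this condition has probability at most $k^{-4}$.
- If $v=0$, the mean vanishes because $(u',y)$ is uniform on the slab.
- If $v\ne0=v'$, the condition has probability at most $k^{-2}$. On the slab $u$ is uniform, and $E[y|u]=\frac12(\chi(w\cdot u-1)-\chi(w\cdot u+1))$. This is nonzero for at most four values of $w\cdot u$, so $|\hat S(\psi)|\le4/k$.

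This proves (8). Let $\ell_S(f)$ be the mean of $yf(x)$ over $S$. For $f\in\mathcal H_K$, only the frequencies $(\pm w,0)$ contribute to it, and therefore
$$
|\ell_S(f)|\le6\|f\|_2/k.\tag{9}
$$

*Step 3: the samples.* A *balanced $T$-sample* from $B\subseteq\Gamma$ contains each point of $B$ exactly $\lfloor T/|B|\rfloor$ times, together with $T\bmod|B|$ further points drawn without replacement, all in random order.

Draw a single $S$ for all machines. Independently on each machine, start from $n$ i.i.d. samples of $\rho$, and let $T$ count those in $\Gamma$. If $T\notin[np/2,2np]$, which has probability at most $1/2$, change nothing. Otherwise put $q=k^4/(128np)$. Let $B$ equal $S$ with probability $q$, equal $\Gamma\setminus S$ with probability $(k-1)q$, and equal $\Gamma$ otherwise. Given $S$, each entry of a balanced $T$-sample from $B$ is uniform on $\Gamma$.

Let $Q$ be the law of this sample, averaged over $S$. The mean of $\psi\neq1$ over $\Gamma\setminus S$ is $-\hat S(\psi)/(k-1)$. By (8) and $|\Gamma|/T=O(1/k)$,
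$$
E_Q\Big|\sum_{t\le T}\psi(z_t)\Big|^2\le|\Gamma|+32qT^2k^{-4}\le|\Gamma|+T/2\le T .
$$
The law $Q$ is exchangeable and translation invariant. Its pair density is therefore
$$
1-\sum_{\psi\ne1}c_\psi\big[\Re\psi(z)\Re\psi(z')+\Im\psi(z)\Im\psi(z')\big],\qquad
c_\psi=\frac{T-E_Q|\sum_t\psi(z_t)|^2}{T(T-1)}\in\Big[0,\frac1{T-1}\Big].
$$
Lemma 3(i) applies with $\beta\le2|\Gamma|/(T-1)\le1$. With probability $1/(1+\beta)$, replace the $T$ points by the balanced sample. Otherwise replace them by a draw from $Q'$ independent of $S$. This preserves all pair laws within a machine. By Lemma 3(ii) with $\Theta=S$, the law of $D$ lies in $\mathcal M_K$.

*Step 4: the case $\lambda\le\lambda_*$.* We estimate $E\ell_S(f_{D_j,\lambda})$. Since $E\ell_S(f)=0$ for fixed $f$, only the cases $B=S$ and $B=\Gamma\setminus S$ contribute. By symmetry, take $S=S_{w,w'}$.

Let $\langle\cdot\rangle$ denote the mean over the $T$ points. Their empirical law has density $1+O(1/k)$ relative to the uniform law on $B$. On the main part, $f=f_{D_j,\lambda}$ maximizes
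$$
2\langle fy\rangle-\langle f^2\rangle-\varrho\|f\|_2^2,\qquad\varrho=4k^2\lambda n/T\le2/k^2 .
$$
The maximum equals $\langle fy\rangle=\langle f^2\rangle+\varrho\|f\|_2^2$. In particular $\langle f^2\rangle\le1$.

If $B=S$, compare $f$ with
$$
f^\circ=\frac{\sin(\delta\,w\cdot u)-\cos\delta\,\sin(\delta\,w'\cdot u')}{\sin\delta}.
$$
We have $\|f^\circ\|_2^2\le1/\sin^2\delta\le k^2/16$. On $S$, $f^\circ=\tau\cos(\delta\,w'\cdot u')$, so $yf^\circ\ge(f^\circ)^2$, and $(f^\circ)^2$ has mean $1/2$. Hence $\langle fy\rangle\ge\frac12-\frac18-O(1/k)$, and so $\ell_S(f)\ge\frac38-O(1/k)$.

If $B=\Gamma\setminus S$, every input keeps at least one of its two labels. The mean of $yf$ over $B$ is $-\ell_S(f)/(k-1)$. Therefore
$$
\tfrac13\|f\|_2^2\le\langle f^2\rangle\le\langle fy\rangle\le O(1/k)\|f\|_2 ,
$$
and (9) gives $|\ell_S(f)|=O(k^{-2})$.

Combining the two cases, $E\ell_S(\bar f_\lambda)\ge\frac q4(\frac38-O(1/k))\ge q/16$. As $f_\rho$ vanishes on the main part, (9) yields
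$$
E\|\bar f_\lambda-f_\rho\|_\rho\gtrsim\sqrt p\,kq\asymp k^{4+1/s}/n\asymp\lambda_*^{-\theta}/n\asymp n^{-r/(r+\theta)} .
$$

*Step 5: the case $\lambda\ge\lambda_*$.* If $\hat p$ is the local frequency of $*$, then $f_{D_j,\lambda}(*)=f_\rho(*)\hat p/(\hat p+\lambda)$. By Jensen's inequality its mean is at most $f_\rho(*)/2$. The expected error is thus at least $\lambda_*^r/2\asymp n^{-r/(r+\theta)}$. ∎

**Proof of Proposition 1.** Let $\tilde\nu$ be the least dyadic scale at which $\mathcal W_\nu\le1/2$ holds for the first or for the last $\lfloor N/3\rfloor$ samples. Since $\mathcal W_\nu\le1/\nu$, we have $\tilde\nu\le4$. Note that $A_\lambda/N\lesssim\lambda^{2r+s}$. By (4) and mixing between the two blocks,
$$
P(\tilde\nu\ge\nu)\lesssim(A_\lambda\nu^{-1-s}/N)^2+N^{-2}\lesssim(\lambda/\nu)^{2+2s}+\lambda^2\qquad(\nu>\lambda).
$$
Hence $E(\tilde\nu/\lambda)^2\lesssim1$. Each block holds at least a fifth of the data, so (6) gives $L+\lambda\preceq(10\tilde\nu/\lambda)(\hat L+\lambda)$. Thus $\|f_{D,\lambda}-f_\lambda\|_\rho\le(10\tilde\nu/\lambda)\xi_\lambda$. Cauchy–Schwarz and (4) complete the proof. ∎

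**Proof of Theorem 3.** We show that the mean output of an accurate scheme must be almost affine in the local counts. It must also reproduce the regression function, which is a ratio of counts, and the two requirements conflict.

*Step 1: tables.* Put $t=n^{-2/(2r+2s+1)}$ and
$$
d=\lfloor t^{-s}/80\rfloor,\quad k=\lceil\sqrt{nt/d}\,\rceil,\quad R=kd,\quad T=k^2d,\quad\mu=T/n .
$$
Since $nt/d\ge80t^{1/2-r}$, we have
$$
k\ge9,\qquad t\le\mu\le4t,\qquad d(20\mu)^s\le1,\qquad k^2\ge\mu^{1/2-r}.\tag{10}
$$
Let $\mathcal X=\{0,\dots,d\}$ and $K(i,i')=\mathbf 1\{i=i'\ne0\}$.

A *table* $\tau=((c_i,l_i))_{i\le d}$ of integers describes a multiset of $n$ samples. It has $c_i\pm l_i$ copies of $(i,\pm1)$, and its other members equal $o=(0,0)$. Call $\tau$ *admissible* if all $c_i\pm l_i$ lie in $[2T,5T]$, at most one $l_i$ is nonzero, and $|l_i|\le d$.

Let $\rho$ be the empirical law of an admissible table. Then $f_\rho(i)=l_i/c_i$, and the eigenvalues $\rho_X(i)$, $1\le i\le d$, lie in $[4\mu,10\mu]$. By (10), $\rho(o)\ge1/2$, $\mathcal N(\nu)\le\nu^{-s}$ and $\|h_\rho\|_\rho\le\mu^{1/2-r}k^{-2}\le1$. So Assumptions 1–3 hold.

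Fix a scheme with worst-case error $\varepsilon$, and put $\eta=\varepsilon/\sqrt\mu$. Let $\Phi_i(\tau)$ be its mean output at $i$ when every machine holds $\tau$ in random order. Write $\tau+_iM$ for the table obtained by adding $M\in\mathbb Z^2$ to the $i$th pair.

*Step 2: the basic inequality.* Let $\tau$ be admissible and $J\subseteq\{1,\dots,d\}$. Let $M=(M_1,M_2)$ be a centered random vector in $\mathbb Z^2\cap[-R,R]^2$. We claim that
$$
\sum_{i\in J}\Big|E\Phi_i(\tau+_iM)-\frac{l_i}{c_i}\Big|\le2\eta H,\qquad H=|J|+\frac{2E|M|^2}T.\tag{11}
$$

Assume $J\neq\varnothing$. Let $\Theta$ equal each $(i,\sigma)\in J\times\{\pm1\}$ with probability $1/(2H)$, and be empty otherwise. Write $e_z$ for the unit vector at the sample value $z$. Given $\Theta=(i,\sigma)$, draw $M$ and change the count vector $n\rho$ by
$$
\Delta=(M_1+M_2)(e_{(i,1)}-e_o)+\sigma(M_1-M_2)(e_{(i,-1)}-e_o).
$$
If $\Theta$ is empty, set $\Delta=0$. The counts stay nonnegative, and $E[\Delta|\Theta]=0$. Let $Q$ be the law of the resulting multiset in random order. Its pair law, written as a matrix, is
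$$
\rho\rho^\top-\frac{\Sigma}{n(n-1)},\qquad
\Sigma=n\sum_{\{z,z'\}}\rho(z)\rho(z')(e_z-e_{z'})^{\otimes2}-E\Delta^{\otimes2}.
$$
Averaging over $\sigma$ removes the cross terms, so
$$
E\Delta^{\otimes2}=\frac1H\sum_{i\in J}\sum_\pm E(M_1\pm M_2)^2\,(e_{(i,\pm1)}-e_o)^{\otimes2}.
$$
Each coefficient here is at most $T\le n\rho(i,\pm1)\rho(o)$. Therefore $\Sigma=\sum\omega_{zz'}(e_z-e_{z'})^{\otimes2}$ with $\omega_{zz'}\ge0$ and $\sum\omega_{zz'}\le n(1-\rho(o))\le10dT$.

Apply Lemma 3(i) with the functions $2\mu(\mathbf 1_z/\rho(z)-\mathbf 1_{z'}/\rho(z'))$, which are bounded by one. Their weights are at most $\omega_{zz'}/(2T^2)$, so $\beta\le5/k^2\le1$.

Now toss one coin for all machines. With probability $1/(1+\beta)\ge1/2$, they share $\Theta$ and draw their vectors $M$ and their orders independently. Otherwise they draw independently from $Q'$. By Lemma 3(ii), applied to the coin and $\Theta$ together, this law lies in $\mathcal M_K$.

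For $i\in J$, the events that the first option is taken with $\Theta=(i,1)$ are disjoint, and each has probability at least $1/(4H)$. On the $i$th event, the conditional mean output at $i$ is $E\Phi_i(\tau+_iM)$. Since $\rho_X(i)\ge4\mu$, Jensen's inequality gives (11).

*Step 3: three applications.* Let $C_1,\dots,C_d$ be independent and uniform on the grid $\mathcal C=\{3T,3T+R,\dots,4T\}$, which has $k+1$ points. Let $\tau_C=((C_i,0))_{i\le d}$. Define $G(c,l)$ as the mean, over $C$ and a uniform index $i$, of $\Phi_i$ at the table $\tau_C$ with its $i$th pair replaced by $(c,l)$.

First, use (11) with $J=\{i\}$ and $M=0$. This gives
$$
G(c,\pm d)=\pm d/c+O(\eta)\qquad(3T-d\le c\le4T+d).\tag{12}
$$

Second, fix $c\in\mathcal C$ and $v\in\{\pm(1,1),\pm(0,1)\}$. Let $M=Rv$ with probability $1/(k+1)$, and $M=-dv$ otherwise. Then $EM=0$ and $2E|M|^2/T\le4d/k$. Apply (11) to $\tau_C$ with $J=\{i:C_i=c\}$, and average over $C$:
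$$
\frac d{k+1}\,\big|EG((c,0)+M)\big|\le2\eta\Big(\frac d{k+1}+\frac{4d}k\Big).
$$
Thus $G((c,0)+Rv)=-kG((c,0)-dv)+O(k\eta)$. By (12),
$$
G((c,0)+Rv)=\frac{Rv_2}{c-dv_1}+O(k\eta).\tag{13}
$$

Third, let $M=\pm Rv$ with equal probabilities and $J=\{1,\dots,d\}$, so that $H\le5d$. Averaging (11) over $C$ gives
$$
\sum_{c\in\mathcal C}\big[G((c,0)+Rv)+G((c,0)-Rv)\big]=O(k\eta).\tag{14}
$$

*Step 4: telescoping.* Subtract (14) for $v=(0,1)$ from (14) for $v=(1,1)$. Only four terms survive:
$$
G(4T+R,R)-G(3T,R)+G(3T-R,-R)-G(4T,-R)=O(k\eta).
$$
By (13), the left side is within $O(k\eta)$ of
$$
R\Big[\frac1{4T-d}-\frac1{3T+d}+\frac1{4T}-\frac1{3T}\Big]\le-\frac1{12k}.
$$
Hence $\eta\gtrsim k^{-2}$, and $\varepsilon\gtrsim\sqrt\mu/k^2=d/(n\sqrt\mu)\asymp t^r$. ∎

**Proof of Corollaries 1 and 2.** For the upper bounds, use (1) with $A_\lambda=1$ and $\lambda=\max\{N^{-1/(2r+s)},n^{-1/(r+\theta)}\}$. Use (2) in the same way, with $s+1/2$ in place of $\theta$.

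The lower bounds in $n$ follow from Theorems 2 and 3, since DKRR is an averaging scheme. The lower bound in $N$ is the usual i.i.d. one, which we check for our class. Take the kernel of Theorem 3 with $d=\lfloor\mu^{-s}\rfloor$ atoms of mass $\mu=N^{-1/(2r+s)}$, and put the remaining mass at $(0,0)$. Give the atoms labels $\pm1$ with means $\pm b$, where $b=(4N\mu)^{-1/2}$. Assumptions 1–3 hold for every choice of the $d$ signs.

Changing one sign costs at most $3N\mu b^2=3/4$ in Kullback–Leibler divergence. By Assouad's lemma [17, Theorem 2.12], for some choice of signs any given estimator misses a fixed fraction of them in expectation. Its expected error is then $\gtrsim b\sqrt{d\mu}\asymp N^{-r/(2r+s)}$. ∎

## Appendix: Proof of Lemma 2

Put $\nu=\lambda^{1/(1+s)}\in[\lambda,1]$. For measurable $G\subseteq\mathcal X$, define
$$
L_G=\int_GK_x\otimes K_x\,d\rho_X,\quad b_G(x)=\langle K_x,(L_G+\nu)^{-1}K_x\rangle_K\le\frac1\nu,\quad\Psi(G)=\log\det(I+L_G/\nu).
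$$
We have $0\le\Psi(G)\le\Psi(\mathcal X)=\int_\nu^\infty\mathcal N(t)\,dt/t\le\Lambda$, where $\Lambda=C_0\nu^{-s}/s$. For $G'\subseteq G$, the inequality $-\log\det(I-B)\ge\mathrm{Tr}B$ gives
$$
\Psi(G)-\Psi(G')\ge\int_{G\setminus G'}b_G\,d\rho_X.\tag{15}
$$

*The partition.* Given a set $H_0$ and a level $t>0$, let $H_{l+1}=\{x\in H_l:b_{H_l}(x)\le t\}$ and $G=\bigcap_lH_l$. Summing (15) shows that $\rho_X(H_0\setminus G)\le\Lambda/t$. Since $L_{H_l}\to L_G$ in norm, $b_G\le t$ on $G$.

For $i=1,2,\dots$, obtain $G_i$ by applying this procedure at level $2^i\Lambda$ to the complement of $G_1\cup\dots\cup G_{i-1}$. Let $J$ be the first $i$ with $2^i\Lambda\ge1/\nu$. Nothing is removed at that step. Thus $G_1,\dots,G_J$ partition $\mathcal X$, and
$$
p_i:=\rho_X(G_i)\le2^{1-i},\qquad b_{G_i}\le2^i\Lambda\ \text{ on }G_i,\qquad2^J\le2\nu^{s-1}.
$$

*One piece.* Define $\hat L_i$ and $\zeta'_i$ by keeping only the terms with $x\in G_i$ in $\hat L$ and $\zeta'$. Let $U_i=\|(\hat L_i+\lambda)^{-1/2}\zeta_i'\|_K$. Since $\hat L\succeq\hat L_i$, we have $U\le\sum_iU_i$.

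Let $\mathcal E_i$ be the event that $\|(L_{G_i}+\nu)^{-1/2}(L_{G_i}-\hat L_i)(L_{G_i}+\nu)^{-1/2}\|>1/2$. On $G_i$ we have $b_{G_i}^2\le2^i\Lambda/\nu$, and $\int_{G_i}b_{G_i}^2\,d\rho_X\le2^i\Lambda\mathcal N(\nu)$. Lemma 1 therefore gives $P(\mathcal E_i)\lesssim a2^i\nu^{-2s}$.

Outside $\mathcal E_i$, the argument for (6) shows that $U_i^2\le(2\nu/\lambda)\|(L_{G_i}+\nu)^{-1/2}\zeta_i'\|_K^2$. By Lemma 1, the right side has mean $\lesssim a\nu^{1-s}/\lambda=a\nu^{-2s}$.

On $\mathcal E_i$, let $\hat p_i$ be the empirical frequency of $G_i$. Cauchy–Schwarz and $|y-f_\rho(x)|\le2$ give $U_i^2\le4\hat p_i$. Considering separately $\hat p_i\le2^{2-i}$ and $\hat p_i>2^{2-i}\geq2p_i$, we find
$$
\hat p_i\le2^{2-i}+2^i(\hat p_i-p_i)^2 .
$$
As $\lambda^{1-s}\le\nu^{1-s}\le2^{1-i}$, Lemma 1 gives $E(\hat p_i-p_i)^2\le a2^{1-i}$. Hence $E[U_i^2;\mathcal E_i]\lesssim2^{-i}P(\mathcal E_i)+a\lesssim a\nu^{-2s}$.

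Summing over the pieces, $EU^2\lesssim J^2a\nu^{-2s}$ with $J\lesssim\log(e/\lambda)$. ∎
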